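# The worst-case error of linear programming bounds for non-oriented bin packing in two and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rectangles with integer sides, which may be turned by 90°, have to be packed into as few identical bins as possible. We ask how far the optimum can lie above the set-covering linear programming bound. For square bins of side $C$, we prove that the largest possible difference is $\Theta(C)$. For cubic bins in any fixed dimension $d\ge2$ it is $\Theta(C^{d-1})$. Both results also hold without rotation. With rotation, we give arbitrarily large two-dimensional instances whose optimum is $8/7$ times the bound. For square bins we further show that sorting the items and fixing their orientations alternately costs only $O(C)$ bins. Unless P = NP, no polynomial-time lower bound has error $O(C^{1-\delta})$ with $\delta>0$, even if a sufficiently small fixed relative error is also allowed.

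*Keywords:* Cutting and packing; Lower bound; Integrality gap; Worst-case analysis

## 1. Introduction

An instance of two-dimensional bin packing consists of $n$ rectangular *items* of sizes $w_j\times h_j$ and a *bin* size $W\times H$. One looks for the smallest number $z$ of bins that hold all items, with disjoint interiors and with edges parallel to those of the bin. The problem is *non-oriented* (2BP|R|F) if items may be turned by 90°, and *oriented* (2BP|O|F) otherwise. Exact algorithms depend on lower bounds on $z$, and this paper is about how accurate such bounds can be.

Dell'Amico, Martello and Vigo [8] gave the first bound designed for 2BP|R|F. They make rotation irrelevant by cutting the items into squares. For square bins, Clautiaux et al. [7] instead take each item once in each orientation, bound the resulting oriented instance, and divide by two. Column generation algorithms (see, e.g., Pisinger and Sigurd [15]) use a linear program with one variable for each way of filling a bin, an approach going back to Gilmore and Gomory [10].

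In one dimension, the error of this linear program is $O(\log^2z)$ by Karmarkar and Karp [12] and $O(\log z)$ by Hoberg and Rothvoss [11]. It was recently shown to be unbounded [13,16], and to our knowledge its order is still open.

Less is known in two dimensions. Rounding up a basic solution loses at most one bin per item size, hence at most $WH$ bins. The program can be approximated arbitrarily well (Bansal et al. [1]), and it underlies the asymptotic $1.406$-approximation of Bansal and Khan [3]. Bansal et al. [2] proved that the oriented problem has no asymptotic approximation scheme unless P = NP. Chlebík and Chlebíková [6] obtained the explicit threshold $1+1/3792$ for 2BP|R|F. If P ≠ NP, this number is therefore a lower estimate of the asymptotic ratio between the optimum and the linear program. We know of no larger published estimate for the set-covering form of the program.

Our main result determines the order of the error: for integer data and bins of side $C$, it is $\Theta(C^{d-1})$ in every fixed dimension $d\ge2$, with or without rotation.

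In Section 2 we prove that the error is $O(H\log^3(2W/H))$ for $W\times H$ bins with $W\ge H$. In Section 3 we give instances with error $\Omega(H)$ for every bin shape, and non-oriented instances with ratio $8/7$. Sections 4 and 5 deal with square bins. The first shows that a sorting rule eliminates rotation at a cost of $O(C)$ bins. The second shows that, unless P = NP, polynomial-time bounds cannot reduce the exponent of $C$. Section 6 treats higher dimensions. Our constants are far from sharp. The logarithmic factor for elongated bins and the exact worst-case ratio remain open.

Throughout, all sizes are positive integers and logarithms are to base 2. In two dimensions we assume $W\ge H$, $w_j\le W$ and $h_j\le H$. In the non-oriented case, items are listed with $w_j\ge h_j$.

## 2. A rounding procedure

A *type* is a pair $t=(w,h)$, and $n_t$ is the number of items of type $t$. A *pattern* is a vector $p=(p_t)$ of non-negative integers such that one bin can hold $p_t$ rectangles of each type $t$ simultaneously. It is *proper* if $p_t\le n_t$ for all $t$. The *Gilmore–Gomory bound* is

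$$L_G=\min\Big\{\sum_p x_p:\ \sum_p p_tx_p\ge n_t\ \text{ for all }t,\quad x\ge0\Big\}.\tag{1}$$

The *set-covering bound* $L_S$ is obtained by allowing only proper patterns. By symmetry among equal items, it equals the usual set-covering relaxation with one constraint per item. Clearly $L_G\le L_S\le z$.

We will round a solution of (1) to an integer number of bins, and regard the rectangles in these bins as *slots*. An item can use any slot whose type is at least as large in both coordinates. For squares this order is total, as it is in one dimension. For rectangles, a shortage of slots may occur above any staircase in the plane of types. We control all staircases at once by cutting the regions above them into a few standard blocks.

**Definition 1.** For integers $0\le a\le\log W$ and $0\le b\le\log H$, the *class* $K=K_{ab}$ consists of the types with $2^a\le w<2^{a+1}$ and $2^b\le h<2^{b+1}$. Put

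$$\omega_K=\frac{2^{a+b}}{WH},\qquad B=2^{\min(a,b)},\qquad r=|a-b|,\qquad E_K=B(2r^2+96).$$

Suppose $a\ge b$; otherwise exchange the two coordinates. Then $K$ is a grid with $B$ rows of $2^rB$ points. We partition it regularly in each of the following ways:

- for $0\le i<r$, into *thin blocks* $Q$ of size $2^i\times1$, each with *tolerance* $\lambda_Q=2r$;
- for $0\le j\le\log B$, into *thick blocks* $Q$ of size $2^{r+j}\times2^j$, each with tolerance $\lambda_Q=2(j+1)(j+2)$.

A set $U\subseteq K$ is an *upper set* if, with each of its types, it contains all types of $K$ that are at least as large in both coordinates.

In the order listed, each partition refines the next, and the first consists of single points. Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, every type $t$ satisfies

$$\sum_{Q\ni t}1/\lambda_Q\le1.\tag{2}$$

**Lemma 2.** *Every upper set of a class $K$ is a disjoint union of blocks whose tolerances add up to at most $E_K$.*

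**Proof.** Take the maximal blocks contained in the upper set $U$. Call a block *split* if it meets both $U$ and its complement. Every maximal block other than $K$ is a child of a split block of the next partition.

Each row meets $U$ in a final segment. Hence a row contains at most one maximal thin block of each size. The thin blocks contribute at most $r\cdot B\cdot2r$.

The thick blocks with index $j+1$ form a square array of side $B/2^{j+1}$. Two blocks in positions $(s,t)$ and $(s+k,t+k)$ with $k\ge1$ cannot both be split, because every point of the second exceeds every point of the first. So fewer than $B/2^j$ of them are split, and each of these has at most three children inside $U$. Thus there are at most $3B/2^j$ maximal blocks with index $j$. This estimate also holds for $j=\log B$. The thick blocks contribute at most

$$6B\sum_{j\ge0}(j+1)(j+2)2^{-j}=96B.\qquad\square$$

The next lemma is the argument of Beck and Fiala [4], with the objective kept under control.

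**Lemma 3.** *Let $A$ be a non-negative matrix with column sums at most 1, and let $x\ge0$. There is an integer vector $y\ge0$ with $\sum_py_p\le\sum_px_p$ and $(Ay)_i\ge(Ax)_i-1$ for all $i$.*

**Proof.** Start with $y=x$, and let $F$ be the set of fractional coordinates of $y$. Call a row *active* if its entries in the columns of $F$ add up to more than 1. If $F\ne\emptyset$, fewer than $|F|$ rows are active.

Consider the polytope in which the coordinates outside $F$ are fixed, $\lfloor x_p\rfloor\le y_p\le\lceil x_p\rceil$ for $p\in F$, and $(Ay)_i=(Ax)_i$ for the active rows. It contains the current $y$. Move to a vertex minimizing $\sum_py_p$. This vertex has fewer than $|F|$ fractional coordinates, so by repeating the step we reach an integer vector. An inactive row stays inactive, and its value changes afterwards by at most 1 in total. □

**Theorem 4.** *There is an absolute constant $c$ such that every instance of* 2BP|R|F *or* 2BP|O|F *satisfies*

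$$z\le L_G+cH\log^3(2W/H).$$

**Proof.** Let $x$ be optimal for (1). For a set $Q$ of types, write $p(Q)=\sum_{t\in Q}p_t$ and $n(Q)=\sum_{t\in Q}n_t$. Define a matrix with one row for each block $Q$ of each class $K$ by

$$A_{Qp}=\omega_K\,p(Q)/\lambda_Q.$$

A rectangle of class $K$ occupies at least the fraction $\omega_K$ of a bin. By (2), the sum of column $p$ is therefore at most $\sum_K\omega_Kp(K)\le1$.

Apply Lemma 3 and open $y_p$ bins with pattern $p$, at most $L_G$ bins in all. The number $s(Q)$ of slots with type in a block $Q\subseteq K$ is at least $n(Q)-\lambda_Q/\omega_K$. By Lemma 2,

$$n(U)-s(U)\le E_K/\omega_K\quad\text{for every upper set }U\subseteq K.$$

A set of items of class $K$ can use all slots in the upper set that it generates. By the deficiency form of Hall's theorem, all but at most $E_K/\omega_K$ items of the class can be put into distinct slots.

Pack the remaining items of $K_{ab}$ into new bins, divided into cells of size $\min(W,2^{a+1})\times\min(H,2^{b+1})$. A bin has at least $(W/2^{a+2})(H/2^{b+2})=1/(16\omega_K)$ cells. So $16E_K+1\le17E_K$ bins suffice, and

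$$z\le L_G+17\sum_KE_K.$$

Let $\Lambda=\log(2W/H)\ge1$, and fix $b=\lfloor\log H\rfloor-k$. The classes with $a\le b$ contribute at most $2^b\sum_{r\ge0}2^{-r}(2r^2+96)=204\cdot2^b$ to the sum. Those with $a>b$ have $a-b\le\Lambda(k+1)$, so together they contribute at most $98\cdot2^b\Lambda^3(k+1)^3$. Since $\sum_{k\ge0}2^{-k}(k+1)^3=52$,

$$\sum_KE_K\le H(408+5096\Lambda^3).\tag{3}$$

Hence $c=10^5$ will do. □

## 3. Worst-case instances

All our constructions use the following standard observation.

**Lemma 5.** *Suppose that boxes are packed into a bin with sides $C_1,\dots,C_d$, and that each box has length greater than $C_i/(k_i+1)$ in every direction $i$. Then there are at most $k_1\cdots k_d$ boxes. In case of equality, they can be indexed by a $k_1\times\dots\times k_d$ grid so that the lengths along each grid line in direction $i$ add up to at most $C_i$.*

**Proof.** The interior of every box contains a point with coordinates $g_iC_i/(k_i+1)$, where $g_i\in\{1,\dots,k_i\}$. In case of equality, the boxes and these points correspond one to one. The boxes on a grid line are then crossed by a common straight line. □

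For $a\ge W/2$ and $b\le H/2$, a bin holds two $a\times b$ items and two $(W-a)\times(H-b)$ items, with equal items in opposite corners. We call this a *pinwheel*. Bansal and Khan [3] used families of pinwheels to limit algorithms that round the items to few sizes. With suitable multiplicities, such families also defeat the set-covering bound.

For square bins, let $L_D$ be the best value obtainable from the scheme of [7]. It is half the oriented optimum, rounded up, of the instance containing each item once in each orientation. Reflecting an optimal packing in the diagonal shows that $L_D\le z$. Giving weight $1/2$ to the bins of the doubled instance shows that $L_G\le L_D$.

**Theorem 6.** *Let $W=H=C$, and let $k$ be the number of integers strictly between $C/3$ and $C/2$. There are instances of* 2BP|R|F *with*

(i) *$z=2k$ and $L_S=7k/4$;*

(ii) *$z\ge2k/3$ and $L_G\le L_D\le\lceil k/2\rceil$.*

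**Proof.** Use the types $(C-t)\times t$ with $C/3<t<C/2$. By Lemma 5, a bin holds at most four items. Four items form two rows and two columns, each of total length at most $C$. The two sides of each item add up to $C$, so all four totals equal $C$. Neighbouring items thus have complementary sides, and so have the same type. Conversely, four items of one type form a pinwheel, with two in each orientation.

For (i), take seven copies of each type. At most $k$ bins hold four items, so $7k\le3z+k$. Two bins per type suffice, hence $z=2k$. The $k$ pinwheels are proper patterns, and with weight $7/4$ each they cover all items. This is optimal, as no pattern has more than four items.

For (ii), take two copies of each type. No bin holds four items, whereas the doubled instance consists of $k$ pinwheels. □

As a numerical example, let $C=100$, as in most experiments of [8]. Seven copies of each of $66\times34,\ 65\times35,\dots,51\times49$ give $n=112$, $z=32$ and $L_S=28$.

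For other bin shapes we suppress rotation by adding large items, as is done in hardness proofs such as [6]. Given $G<H/2$, a *strip* is a $W\times G$ bin and a *blocker* is a $W\times(H-G)$ item.

**Lemma 7.** *Let $J$ be a set of items, each of width greater than $G$ and area at least $WH/\nu$. If $J$ and $m$ blockers can be packed into $z$ bins with rotation, then all but at most $\nu(z-m)$ items of $J$ can be packed into $m$ strips without rotation.*

**Proof.** The blockers occupy distinct bins. A blocker can be turned only if $W=H$, in which case we reflect its bin. Cutting out the blocker and joining the two remaining parts gives a strip, and no item of $J$ in it can be turned. Each of the other $z-m$ bins holds at most $\nu$ items. □

**Theorem 8.** *For all $W\ge H$, both* 2BP|R|F *and* 2BP|O|F *have instances with $z-L_S\ge H/4320-1$.*

**Proof.** We may assume $H\ge4320$. Let $u=\lfloor W/2\rfloor$, $v=\lfloor H/8\rfloor$ and $G=2v$. Choose an even number $k\ge H/48-3$ of distinct even integers $x$ with $0<x<v/3$. For each of them take three copies of $R(x)$ and three of $R(-x)$, where

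$$R(x)=(u+x)\times(v-x).$$

Add $m=3k/2$ blockers. Two copies of $R(x)$ and two of $R(-x)$ form a pinwheel that fits beside a blocker. Giving these patterns weight $3/2$ shows that $L_S\le m$.

The items have width greater than $W/3>G$ and height greater than $G/3\ge H/15$. Thus Lemma 7 applies with $\nu=45$, and a strip holds at most four items.

If it holds four, two items $R(x),R(x')$ in a row satisfy $x+x'\le0$, since this sum is even and at most 1. Two items in a column satisfy $x+x'\ge0$. Adding up shows that all four sums vanish, so the strip contains one of the $k$ pinwheels. Each pinwheel can occur only once. Hence $m$ strips hold at most $3m+k=6k-k/2$ items, and $z-m\ge k/90$. □

If we use the same construction with $G=H=W$ even and without blockers, we get $z\ge5k/3$ and $L_S=3k/2$ for 2BP|O|F. The asymptotic worst-case ratio $z/L_S$ is thus at least $10/9$ without rotation, and at least $8/7$ with it.

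Theorems 4, 6 and 8 together give the following.

**Corollary 9.** *For bins of bounded aspect ratio, the worst-case errors of $L_G$ and $L_S$ are $\Theta(H)$, with or without rotation. For square bins of side $C$, the worst-case error of $L_D$ is $\Theta(C)$.*

No such statement holds for the relaxation of [8], even when it is solved exactly. Let $C=10$, and take $n$ items of size $7\times4$, with $n$ a multiple of 6. Each item covers two of the four points in the proof of Lemma 5, so $z=n/2$. Each is cut into squares of sides $4,3,1,1,1$. Three squares of side 4 leave room for a $6\times6$ square, which holds all other pieces of three items. The relaxation therefore has value at most $n/3$.

## 4. Fixing the orientation

The purpose of the relaxations in [7,8] is to obtain an instance in which rotation plays no role. For square bins this can be done without cutting or duplicating any item.

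Sort the items by non-increasing $w_j$, breaking ties by non-increasing $h_j$, and turn every second item. Let $z'$ be the optimum of the resulting oriented instance, and $z$ the non-oriented optimum.

**Theorem 10.** *If $W=H=C$, then $z\le z'\le z+(c+1)C$, where $c$ is the constant of Theorem 4. There are instances with $z'-z=\Omega(C)$.*

**Proof.** Clearly $z\le z'$. Take an optimal non-oriented packing and its reflection in the diagonal, and give each of the $2z$ bins weight $1/2$. Every item $j$ now provides two slots, one in each orientation.

Give to item $j$ the slot that has its prescribed orientation. Give the other slot to item $j+1$ if $w_{j+1}=w_j$. That item fits, because $h_{j+1}\le h_j$ and its prescribed orientation is the opposite one. Every item receives two slots, except the first item of each width. Put each of these at most $C$ exceptions into a bin of its own. We have obtained a solution of (1) for the oriented instance, of value at most $z+C$. Theorem 4 now gives the upper bound.

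For the last claim, consider the $k=\Theta(C)$ even integers $t$ with $C/3<t<C/2-1$. For each, take two items $(C-t)\times(t+1)$ and two items $(C-t-1)\times t$. They form a pinwheel, so $z\le k$.

Suppose that a bin holds four items. All long sides exceed $C/2$, so each row and each column contains exactly one long side. Going round the bin in a suitable direction, the long side of each item therefore meets the short side of the next. The parameters of two consecutive items satisfy $t'\le t+1$, hence $t'\le t$ by parity. So all four parameters are equal.

The two larger items cannot be neighbours, since $(C-t)+(t+1)>C$. They are thus opposite, and hence parallel. But the rule turns exactly one of them. It follows that $z'\ge4k/3$. □

Consequently, any lower bound for 2BP|O|F, computed on this one instance and decreased by $(c+1)C$, is valid for 2BP|R|F.

## 5. Polynomial-time bounds

In this section $W=H=C$, and the results hold with or without rotation. Bansal et al. [1] showed that, for every fixed $\varepsilon>0$, one can find in polynomial time a solution of the set-covering program of value $V\le(1+\varepsilon)L_S+c_\varepsilon$, where $c_\varepsilon$ depends only on $\varepsilon$. Taking $L=(V-c_\varepsilon)/(1+\varepsilon)$ and using Theorem 4, we obtain the following.

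**Corollary 11.** *For every fixed $\varepsilon>0$, one can compute in polynomial time a value $L$ with*

$$L\le z\le(1+\varepsilon)L+cC+c_\varepsilon.$$

We now show that no polynomial-time method can lower the exponent of $C$ for all $\varepsilon$.

**Theorem 12.** *There is a constant $\varepsilon_0>0$ with the following property. Unless* P = NP, *there is no $\delta>0$ for which one can compute in polynomial time, for all instances, a value $L$ with*

$$L\le z\le(1+\varepsilon_0)L+O(C^{1-\delta}).$$

**Proof.** In three-dimensional matching we are given disjoint sets $X_1,X_2,X_3$, each numbered $1,\dots,q$, and $M$ triples in $X_1\times X_2\times X_3$. Petrank [14] proved that there are constants $\gamma>0$ and $\Delta$ for which it is NP-hard to distinguish instances with a perfect matching from instances whose matchings have at most $(1-\gamma)q$ triples, even when every element lies in between 1 and $\Delta$ triples. Thus $q\le M\le\Delta q$.

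We encode such an instance by numbers as in the reduction to 4-Partition [9], and the numbers by pairs of rectangles as in [2]. The new step is to produce many copies that cannot be mixed, while keeping the bin small.

*Copies.* We use Behrend's construction [5]. Fix an integer $s$. Among the vectors in $\{0,\dots,q-1\}^s$, take a largest family of equal Euclidean length, and read its members as integers in base $3q$. This gives a set $T\subseteq[0,Y)$ with $Y=(3q)^s$ and $|T|\ge q^{s-2}/s$. Sums of three members produce no carries. By strict convexity, $\tau_1+\tau_2+\tau_3=3\tau_4$ holds in $T$ only if all four numbers are equal.

*Numbers.* Let $R=10q$ and $N=12YR^4$. Put $(\kappa_1,\kappa_2,\kappa_3)=(1,4,16)$ and $(\varphi_1,\varphi_2,\varphi_3)=(1,1,-2)$. For every $\tau\in T$ create:

- for each element $e\in X_i$, one number $\kappa_iN+\tau R^4+eR^i$ for each triple containing $e$, of which exactly one is *marked* and increased by $\varphi_i$;
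- for each triple $(e_1,e_2,e_3)$, the number $-21N-3\tau R^4-e_1R-e_2R^2-e_3R^3$.

Call the coefficient of $N$ the *kind* of a number. The remaining part has absolute value below $N/4$. There are $m=M|T|$ numbers of each kind.

Four kinds add up to zero only if they are $1,4,16,-21$. Comparing digits in base $R$, we see that four numbers add up to zero exactly when they have the same $\tau$, represent a triple and its three elements, and the element numbers are all marked or all unmarked.

*Items.* Let $\beta=22N$, $v=6\beta$, $u=4v$, $C=4u$ and $G=2v$. Each number $x$ gives a *tall* item and a *short* item, of sizes

$$(u+x)\times(v+\beta-x)\qquad\text{and}\qquad(u-x)\times(v-\beta+x).$$

Add $m$ blockers. As $|x|<\beta$, all widths exceed $C/5>G$, all heights exceed $G/3$, and tall items are higher than $G/2$. Lemma 7 applies with $\nu=120$.

*If there is a perfect matching,* the numbers split into $m$ quadruples of sum zero, the marked numbers going with the triples of the matching. Order a quadruple so that $x_1\ge\dots\ge x_4$. In this order, put its tall items along the bottom of a strip and its short items along the top.

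All partial sums $x_1+\dots+x_j$ are non-negative. Hence short item $j$ lies only above tall items $i\le j$. These are no higher than tall item $j$, so there is no overlap. Thus $z\le m$, even without rotation.

*If every matching has at most $(1-\gamma)q$ triples,* put $f=120(z-m)$, and consider $m$ strips holding all but at most $f$ of the tall and short items. A strip holds at most eight items, and at most four tall ones. So all but at most $2f$ strips are *full*, that is, they hold four items of each sort.

The tall items of a full strip cross its horizontal midline. Their numbers therefore have sum at most zero, and so do their kinds. The kinds of all tall items add up to zero, and at most $8f$ tall items lie outside full strips. Hence at most $128f$ full strips have a negative sum of kinds. The other full strips, at least $m-130f$ in number, are called *good*.

In a good strip, each column given by Lemma 5 has one tall and one short item. Their numbers $x_j,x_j'$ satisfy $x_j'\le x_j$. Adding the two row inequalities gives $\sum_j(x_j-x_j')\le0$. So $x_j=x_j'$ for all $j$, and both rows have width exactly $C$. The bottom row gives $\sum_j\pm x_j=0$. Since the kinds are $1,4,16,-21$, all signs agree, and $\sum_jx_j=0$.

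For each $\tau$, the good strips with marked numbers thus describe a matching. At least $\gamma q|T|$ tall items of kind 1 therefore lie outside good strips. There are at most $130f$ such items, so

$$z\ge(1+2\varepsilon_0)m,\qquad\text{where }\varepsilon_0=\gamma/(31200\Delta).$$

Finally, $C=O(q^{s+4})$ and $m\ge q^{s-1}/s$. Given $\delta$, choose $s$ so that $(s+4)(1-\delta)<s-1$. The construction takes polynomial time, and $C^{1-\delta}=o(m)$. For large $q$, the value $L$ would be at most $m$ in the first case and greater than $m$ in the second. □

## 6. Higher dimensions

Now let the items be $d$-dimensional boxes with integer sides, and let the bins be cubes of side $C$. Either all permutations of the axes are allowed for every item, or none is. The quantities $z$, $L_G$ and $L_S$ are defined as before. Constants in this section may depend on $d$.

**Theorem 13.** *For every fixed $d\ge2$, with or without rotation, the worst-case values of $z-L_G$ and $z-L_S$ are $\Theta(C^{d-1})$.*

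**Proof.** By Corollary 9 we may assume $d\ge3$.

*Upper bound.* Define classes by exponents $(a_1,\dots,a_d)$, with weights $\omega=2^{a_1+\dots+a_d}/C^d$. Consider a class with, say, $a_1\ge\dots\ge a_d$. Fixing the last $d-2$ side lengths divides it into $2^{a_3+\dots+a_d}$ planar slices. Give each slice the blocks of $K_{a_1a_2}$, and round as in Theorem 4.

At most $E_{K_{a_1a_2}}/\omega$ items of each slice remain without a slot. A bin divided into equal cells holds at least $1/(4^d\omega)$ items of the class, so the slice needs $O(E_{K_{a_1a_2}})$ further bins. Summing over $a_3,\dots,a_d$ and using (3), we obtain $z-L_G=O(C^{d-1})$.

*Lower bound.* We construct $\Theta(C^{d-1})$ patterns, each containing two equal special boxes. We will show that a bin can be filled as well as these patterns only if its two special boxes are equal. Supplying three copies of each special box then produces the gap.

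Let $k=3d+2$, and consider the grid of *cells* $g\in\{1,\dots,k\}^d$. A *side* is a pair $(g,j)$ with $1\le j\le d$. A *line* is the set of the $k$ sides in direction $j$ along a grid line in that direction. The *twin cells* are $P_s=(d+s,\dots,d+s)$ for $s=1,2$. Let $M_i=(1,1,i,1,\dots,1)$ for $i=1,\dots,d$.

*Step 1: variable offsets.* Give each pair $(i,s)$ its own value $\ell\in\{d+3,\dots,k\}$, and join $P_s$ to $M_i$ by a *wire* as follows. First change the coordinates to $\ell$, one at a time, beginning with coordinate $i$. Then change them to those of $M_i$, one at a time, ending with coordinate $s$ and not beginning with the coordinate just changed.

Every inner cell of a wire has a coordinate equal to $\ell$. Every step but the first and the last keeps some coordinate fixed at $\ell$. It follows that the inner cells of all wires are distinct, and that all steps use distinct lines. None uses the line in direction 3 through $M_1,\dots,M_d$.

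For a vector $x$ with $\sum_ix_i=0$, define offsets $f_x(g,j)$ as follows:

- side $i$ of each twin cell gets $x_i$;
- an inner cell of a wire to $M_i$ gets $-x_i$ in the direction of the incoming step and $x_i$ in that of the outgoing step;
- $M_i$ gets $-x_i,-x_i,2x_i$ in directions $1,2,3$.

All other offsets are zero. The offsets add up to zero on every cell and on every line.

*Step 2: labels.* To the sides $(g,j)$ with $g_j<k$ assign distinct powers $\mu(g,j)$ of $k+1$, except that $\mu(P_1,j)=\mu(P_2,j)$ for all $j$. Give the last side of each line the value that makes the sum on that line zero.

Suppose that $k$ sides, with repetitions allowed, have $\mu$-sum zero. They include the last side of some line. The coefficient of each power of $k+1$ in the sum lies between $-k$ and $k$, and so must vanish. Hence the $k$ sides form that line, up to exchanging the twins.

Let $S$ be the skew-symmetric matrix with $S_{jl}=2^{j+l}$ for $j<l$, and let $N=2(k\max|\mu|+1)$. Define the *label*

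$$a(g,j)=\mu(g,j)+\begin{cases}N(Sg)_j&\text{if }g_j=1,\\-N(Sg)_j&\text{if }g_j=k,\\0&\text{otherwise.}\end{cases}$$

As $(Sg)_j$ does not depend on $g_j$, labels add up to zero on every line. Conversely, $k$ labels of sum zero have $\mu$-sum zero, and so come from a line. The twin cells have equal labels.

*Step 3: patterns.* Let $u=\lfloor C/k\rfloor$, and let $\rho$ be the largest multiple of $k$ not exceeding $\eta C$, for a small constant $\eta>0$. Put

$$X=\Big\{x\in(k\mathbb Z)^d:\ \sum_ix_i=0,\ \ |x_i|<\rho/(2k)\text{ for all }i\Big\},$$

so that $|X|=\Theta(C^{d-1})$. For $x\in X$, the box of cell $g$ has side lengths

$$u+\rho\,a(g,j)+f_x(g,j),\qquad j=1,\dots,d.$$

For small $\eta$ and large $C$, these lengths exceed $C/(k+1)$ and differ from $u$ by less than $u/(2k)$.

These $k^d$ boxes fit into one bin. Indeed, in each direction, lay the boxes of each line end to end, starting from zero. If $g_j<k$, the box of $g$ ends in direction $j$ at $g_ju+\rho N(Sg)_j$, up to an error below $\rho N/2$.

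Boxes on a common line are disjoint. So are boxes whose cells differ by at least 2 in some coordinate. In the remaining case, the difference $e$ of the two cells lies in $\{-1,0,1\}^d$ and has at least two non-zero entries. Each $(Se)_j$ is then a non-empty signed sum of distinct powers of 2, and so is non-zero. Since $\sum_je_j(Se)_j=0$, some $j$ has $e_j(Se)_j\ge1$. The two boxes are separated in that direction.

*Step 4: the instance.* Give each of these patterns weight $3/2$, and put $m=3|X|/2$. Supply each box as often as the weighted patterns cover it, rounded down. Each twin box thus has three copies. Any other box depends only on its cell and at most one coordinate of $x$. There are $O(C)$ such boxes, so rounding down removes $O(C)$ items in total. The patterns are proper, and $L_S\le m$.

Let $\Gamma=dk^d\max|a|+1$ and $V=k^d\Gamma$. Give a box of cell $g$ the *value* $\Gamma+\sum_ja(g,j)$. Every pattern above has value $V$, so the instance has value at least $Vm-O(C)$.

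Consider any packing, with rotation allowed. By Lemma 5, a bin holds at most $k^d$ boxes. If it holds fewer, its value is at most $V-1$.

If it holds $k^d$ boxes, call the grid lines supplied by Lemma 5 its *rows*. On each row, the sum of the terms $\rho a+f$ is a multiple of $k$ and is less than $k$, so it is at most zero. The offsets $f$ contribute less than $\rho$ in absolute value, so the labels on each row have sum at most zero. The bin therefore has value at most $V-1$, unless all these sums vanish. In that case its value is $V$, and we call it *perfect*.

*Step 5: perfect bins.* In a perfect bin, the offsets on each row have sum at most zero. They add up to zero on each box, and hence on each row. By Step 2, every row consists of the sides of a line.

The non-twin cells are connected through lines, so all $k^d-2$ of them are represented in the bin. The $2d$ lines through the twin cells then occur as rows, which requires two twin boxes. The bin thus contains exactly two twin boxes, and one box of every other cell.

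The two wires to $M_i$ start at the $i$th sides of the two twin boxes. At each step of a wire, the vanishing row sum forces the next box to have the same parameter $x_i$. Both twins therefore have the parameter of the box of $M_i$. This holds for every $i$, so the twins are equal.

As each twin box has only three copies, at most $|X|$ bins are perfect. We conclude that $Vm-O(C)\le(V-1)z+|X|$, and so

$$z-L_S\ \ge\ z-m\ \ge\ \frac{|X|/2-O(C)}{V-1}\ =\ \Omega(C^{d-1}).\qquad\square$$
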